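# Second-generation frames for arbitrary operators and the elbow of inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a function $f$ in a Besov ball $B^s_{\pi,r}(M)$, in $\mathbb L_p$ loss with $p<\infty$, from $Y_\varepsilon=Kf+\varepsilon\dot W$. Wavelets and needlets solve this problem when a localised system is compatible with the singular value decomposition of $K$. Kerkyacharian and Picard left open the case of an arbitrary operator. We show that what can be done there depends on the minimax rate itself. Put $\theta=1-\min(\pi,2)/\max(p,2)$.

For every bounded $K$ we construct a polynomial-time estimator of thresholding type which attains, up to a logarithmic factor, any minimax rate $\varepsilon^\alpha$ with $\alpha\ge\theta$. It needs $\pi$, and it adapts to $s$ and $p$ in prescribed compact ranges where the ball is compact in $\mathbb L_2$ and $\mathbb L_p$. For $\pi\le2\le p$, the condition $\alpha\ge\theta$ is the classical dense zone.

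For $\pi<2$ the exponent $\theta$ cannot be lowered within this class of estimators. For every $\alpha$ in an interval ending at $\theta$, and $s$ large enough, we give an explicit operator with polynomially decaying singular values and minimax rate $\varepsilon^\alpha$. For this operator, thresholding any polynomial number of linear statistics loses a power of $\varepsilon$.

Section 1 describes the problem and Section 2 states the results. Section 3 constructs the frames and Section 4 the counterexample. The appendices complete the proofs.

**Mathematics Subject Classification.** 62G05, 62G20, 62C20, 42C15.

**Keywords.** Inverse models, thresholding, singular value decomposition, frames, change of density, Besov spaces.

## 1. Inverse models

Let $\mathbb H=\mathbb L_2([0,1])$, let $\mathbb K$ be a real separable Hilbert space, and let $K:\mathbb H\to\mathbb K$ be linear with $\|K\|\le1$. We observe
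$$Y_\varepsilon(g)=(Kf,g)+\varepsilon\dot W(g),\qquad g\in\mathbb K,\tag{1}$$
where $\dot W$ is a Gaussian white noise. We write $L=\log(1/\varepsilon)$. The constants $c,C$ may change from line to line.

### 1.1. Besov balls and risks

Let $(\psi_\lambda)$ be a regular periodised orthonormal wavelet basis. Level $j\ge0$ has $2^j$ elements, and the constant function is added to level $0$. If $\beta_{j\cdot}$ denotes the coefficients of $h$ at level $j$, then [17]
$$\Big\|\sum_{|\lambda|=j}\beta_\lambda\psi_\lambda\Big\|_p\le C2^{j(\frac12-\frac1p)}\|\beta_{j\cdot}\|_p\le C'\|h\|_p .\tag{2}$$
For $1\le\pi,r\le\infty$, the ball $B^s_{\pi,r}(M)$ consists of the functions for which $(2^{j(s+1/2-1/\pi)}\|\beta_{j\cdot}\|_\pi)_j$ has $\ell_r$ norm at most $M$. The minimax risk is
$$\mathcal R(\varepsilon)=\inf_{\hat f}\ \sup_{f\in B^s_{\pi,r}(M)}\mathbb E\|\hat f-f\|_p .$$

### 1.2. The regular case and its elbow

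Suppose that $K\psi_\lambda=2^{-\nu|\lambda|}\psi_\lambda$, with $\nu>0$, and that $s>1/\pi$. It is classical [6, 7, 9, 14] that $c\varepsilon^\alpha\le\mathcal R(\varepsilon)\le C\varepsilon^\alpha L^C$, where
$$\alpha=\min\Big\{\frac{s}{s+\nu+1/2},\ \frac{s-1/\pi+1/p}{s+\nu+1/2-1/\pi}\Big\}.\tag{3}$$
The lower bounds use a hypercube in one level and a single wavelet, respectively. The two terms define the *dense* and the *sparse* zones. A direct computation shows that we are in the dense zone exactly when
$$\alpha\ge1-\pi/p .$$
Written in this way, the elbow between the zones no longer involves $\nu$, and it makes sense for any operator.

### 1.3. SVD and localisation

The singular value decomposition (SVD) inverts $K$ stably, while wavelets represent $f$ sparsely. The wavelet-vaguelette decomposition [6], adaptive Galerkin methods [4] and wavelet deconvolution [9] assume that these two descriptions are compatible.

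Kerkyacharian and Picard [14] turned this requirement into a programme: build from the SVD a localised frame, and threshold in it. Needlets achieve this for Jacobi polynomials [13, 14], and localised frames exist for operators with a good heat kernel [5]. Section 2.2 of [14] asks whether such a construction is possible for an arbitrary operator.

We study the statistical content of that question. Given any $K$, is there a system of reasonable size, localised or not, in which thresholding is nearly minimax?

### 1.4. Methods for general operators

Juditsky and Nemirovski [10] proved that, for $p\le2\le\pi$ and any matrix, a linear estimator found by convex programming is minimax up to a logarithm. They also review the case $p=\infty$, which reduces to linear functionals. Their polyhedral estimates [11, 12] are nonlinear and come with computable risk bounds. In [11] these are shown to be nearly optimal in the setting of [10] and in certain diagonal problems.

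Zhang [22] treats the $\ell_1$ ball with an arbitrary design, for the prediction loss. Neykov obtains efficient nearly optimal estimators for certain bodies of type 2 [19] and for balls of symmetric norms [20], in the direct model and in regression. He also gives in [19] a conditional lower bound for one convex body.

To our knowledge, no efficient estimator of $f$ had been compared with the minimax risk for an arbitrary operator when $\pi<2$ and $p<\infty$, or when $2<p<\infty$.

## 2. Estimation for an arbitrary operator

We call an estimator *linear* if each of its wavelet coefficients has the form $Y_\varepsilon(g)$.

**Definition 2.1.** A family $(\hat f_\varepsilon)$ is of *thresholding type* if there is a constant $C$ such that, for each small $\varepsilon$, one can find a set $\mathcal G\subset\mathbb K$ with at most $\varepsilon^{-C}$ elements, thresholds $(t_g)$, and a linear estimator $\Lambda$ with the following properties:

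- $\hat f_\varepsilon=\Lambda$ on the event $\{|Y_\varepsilon(g)|\le t_g\text{ for all }g\in\mathcal G\}$;
- this event has probability at least $1/2$ when $f=0$.

Nothing is required outside this event. The class contains all linear methods. It also contains hard and soft thresholding, the Lasso and the Dantzig selector, in any system of polynomial size, when the thresholds remove pure noise.

The input of an algorithm consists of the numbers $(K\psi_\lambda,K\psi_\mu)$ and $Y_\varepsilon(K\psi_\lambda)$. *Polynomial time* means $\varepsilon^{-O(1)}$ arithmetic operations, symmetric eigendecompositions and explicit convex programs, each of size $\varepsilon^{-O(1)}$. We do not track rounding errors.

Throughout,
$$\theta=1-\frac{\min(\pi,2)}{\max(p,2)} .$$

### 2.1. The dense zone

**Theorem 2.2.** *Fix $1\le\pi\le\infty$, $2\le p_1<\infty$ and $(1/\pi-1/p_1)_+<s_0\le s_1$. For every $K$ with $\|K\|\le1$ there is an estimator $\hat f_\varepsilon$ of thresholding type, computed in polynomial time from these four numbers, $\varepsilon$ and the input, with the following property. For all $s\in[s_0,s_1]$, $p\in[1,p_1]$, $r\in[1,\infty]$, $M>0$ and $\varepsilon\le\varepsilon_0$,*
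$$\sup_{f\in B^s_{\pi,r}(M)}\mathbb E\|\hat f_\varepsilon-f\|_p\le CL^{11}\sup_{\varepsilon^{c_1}\le t\le\varepsilon}\Big(\frac\varepsilon t\Big)^{\theta}\mathcal R(t).\tag{4}$$
*The constants $C,c_1,\varepsilon_0$ do not depend on $K$.*

**Corollary 2.3.** *In this setting, suppose that $\mathcal R(t)=O(t^\alpha\log^b(1/t))$ as $t\to0$, with $\alpha\ge\theta$ and $b\ge0$. Then the maximal risk of $\hat f_\varepsilon$ is $O(\varepsilon^\alpha L^{b+11})$.*

Indeed $(\varepsilon/t)^\theta t^\alpha\le\varepsilon^\alpha$ for $t\le\varepsilon$.

**Remarks.**

1. There is no assumption on the singular values or the singular vectors. For instance, every bounded convolution operator is covered, however irregular the Fourier coefficients of its kernel.
2. For $\pi\le2\le p$, the corollary says that the whole dense zone survives for arbitrary operators. For $p\le2\le\pi$ we have $\theta=0$, and (4) is an adaptive form of the result of [10].
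3. For each $s$ and $p$, the procedure computes without the data a number $\rho$ such that $\mathcal R(\varepsilon)\le CL^4(\rho+\varepsilon)$, while $\rho$ is at most $CL^7$ times the supremum in (4). When the minimax exponent is at least $\theta$, it can therefore be read from $\rho$.
4. Our frames need not be localised, so we bypass the localisation asked for in [14]. The power of $L$ and the running time have not been optimised.

### 2.2. Beyond the elbow

Let $\pi'$ be the exponent conjugate to $\pi$.

**Theorem 2.4.** *Let $1\le\pi<2$, $1\le p<\infty$, $q=\max(p,2)$, $s>1/\pi$ and $\nu>0$. Suppose that the exponent $\alpha$ of (3) satisfies*
$$1-\pi'/q<\alpha<\theta .\tag{5}$$
*There are $\eta>0$ and an explicit injective operator $K$, with singular values $b_k\asymp k^{-\nu}$, such that for all $r$ and $M$:*

1. *$c\varepsilon^\alpha\le\mathcal R(\varepsilon)\le C\varepsilon^\alpha L^C$ for small $\varepsilon$;*
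2. *every estimator of thresholding type has maximal risk at least $\varepsilon^{\alpha-\eta}$ over $B^s_{\pi,r}(M)$, for all sufficiently small $\varepsilon$.*

**Remarks.**

1. This operator has the same order of singular values and the same minimax rate as the one of Section 1.2. Yet no frame of polynomial size makes thresholding nearly minimax for it. No complexity assumption is used.
2. For large $s$, any $\alpha$ in $(0,\theta)$ is obtained from some $\nu>0$. Hence, for $\pi<2$ and every finite $p$, the exponent $\theta$ in Corollary 2.3 is the smallest possible for estimators of thresholding type.
3. The left inequality in (5) is automatic when $q\le\pi'$, in particular when $p\le2$ or $\pi=1$.
4. We do not know whether $\theta$ is sharp when $\pi\ge2$ and $p>2$. Theorem 2.4 is not a lower bound for all polynomial-time algorithms.

## 3. Construction of the frames

Needlets come from a Littlewood–Paley decomposition followed by a cubature formula. We keep the first step, and replace the second by a change of density in the spirit of Lewis [16]. The construction is finite-dimensional and applies to arbitrary matrices.

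Let $N\ge3$, $0<\varepsilon\le1$, and let $A,B$ be invertible $N\times N$ matrices. Let $\Omega$ be at least $8$, $N$, $1/\varepsilon$ and the operator norms of $A^{\pm1}$ and $B^{\pm1}$. Denote by $R(t)$ the minimax risk, in $\ell_p$ norm, for estimating $Bz$ from $Az+t\xi$, where $\|z\|_\pi\le1$ and $\xi$ is standard Gaussian. Let $\mathcal T$ be the set of numbers $2^{-i}\varepsilon$ in $[\Omega^{-4},\varepsilon]$.

**Proposition 3.1.** *Let $\kappa\ge1$. One can compute, in time polynomial in $\Omega$, a finite set $\mathcal A\subset\mathbb R^N$, a number $\rho$, and a polynomial-time rule $\bar z\mapsto\hat x$, such that the following holds with an absolute constant $C_0$. If $\|z\|_\pi\le1$ and*
$$|\langle a,\bar z-z\rangle|\le\kappa\varepsilon\|A^{-T}a\|_2\quad\text{for all }a\in\mathcal A,\tag{6}$$
*then $\|\hat x-Bz\|_p\le C_0\kappa\rho\log^2\Omega$. Moreover,*
$$\rho\le C_0\log^3\Omega\ \max_{t\in\mathcal T}(\varepsilon/t)^\theta R(t).\tag{7}$$

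One should think of $\bar z$ as the raw inverse $z+\varepsilon A^{-1}\xi$. The proof occupies the rest of the section.

### 3.1. Change of density

A *weight* is a probability vector with all entries at least $1/(2N)$. For weights $w,v$ put
$$W=\operatorname{diag}(w_i^{1/2-1/\pi}),\qquad V=\operatorname{diag}(v_i^{1/2-1/p}).$$
By Hölder's inequality,
$$\|z\|_\pi\le\|Wz\|_2\quad(\pi\le2),\qquad \|Vx\|_2\le\|x\|_p\quad(p\ge2),\tag{8}$$
and each inequality is reversed in the opposite range.

Let $R_{w,v}(t)$ be the minimax risk when the constraint is $\|Wz\|_2\le1$ and the loss is $\|V\cdot\|_2$. If $\pi\le2\le p$, then (8) gives $R_{w,v}\le R$ for all weights. The other cases rest on [10].

**Lemma 3.2.** *Let $w$ be prescribed if $\pi\le2$, and let $v$ be prescribed if $p\ge2$. The remaining weights can be computed in polynomial time so that*
$$R_{w,v}(t)\le C\log^3\Omega\ R(t),\qquad t\in\mathcal T .$$

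*Proof.* Absorb the prescribed weights into $A$ and $B$, and replace the corresponding exponents by $2$. By (8) this does not increase $R$. We may thus assume $p\le2\le\pi$.

We use Proposition 3.3 and Corollary 3.1 of [10], which give the following in this range.

(a) A convex program yields a matrix $H$ with $\sup_{\|z\|_\pi\le1}\mathbb E\|H(Az+t\xi)-Bz\|_p\le C\log N\,R(t)$.

(b) For any matrix $X$, a convex program yields probability vectors $w,v$ with $\|VXW^{-1}\|_{2\to2}\le C\log N\,\|X\|_{\pi\to p}$.

Fix $t\in\mathcal T$. By (a) and Jensen's inequality, both $\|B-HA\|_{\pi\to p}$ and $t(\sum_i\|H_i\|_2^p)^{1/p}$ are at most $C\log N\,R(t)$, where the $H_i$ are the rows of $H$. Apply (b) to $B-HA$, obtaining $w_t$ and $v_t$. Let $v_t'$ be the probability vector proportional to $(\|H_i\|_2^p)_i$. For this vector, $\|VH\|_{HS}=(\sum_i\|H_i\|_2^p)^{1/p}$.

Let $w$ be the half-sum of the uniform vector and the average of the $w_t$. Define $v$ in the same way from all the $v_t$ and $v'_t$. Passing to these averages multiplies the entries of $W^{-1}$ and of $V$ by at most $C|\mathcal T|^{1/2}$. The result follows from $|\mathcal T|\le C\log\Omega$ and
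$$R_{w,v}(t)\le\|V(B-HA)W^{-1}\|_{2\to2}+t\|VH\|_{HS}.\qquad\square$$

### 3.2. Littlewood–Paley decomposition

Fix two weights, and put $\tilde A=AW^{-1}$ and $\tilde B=VBW^{-1}$. Split $\mathbb R^N$ into the dyadic spectral subspaces of $(\tilde A^T\tilde A)^{1/2}$. Split each of these again according to the dyadic ranges of the singular values of $\tilde B$ restricted to it.

All these singular values lie in $[\Omega^{-3},\Omega^3]$. We obtain an orthogonal decomposition into at most $Q$ *blocks*, where $Q\asymp\log^2\Omega$. Each block $E$ comes with numbers $b,\gamma>0$ such that, for $u\in E$,
$$\|\tilde Au\|_2\le2b\|u\|_2,\qquad\|\tilde A^{-T}u\|_2\le\|u\|_2/b,\qquad\gamma\|u\|_2\le\|\tilde Bu\|_2\le2\gamma\|u\|_2 .\tag{9}$$

Let $P$ be the orthogonal projection onto $E$ and $d=\dim E$. As $E$ and $i$ vary, the vectors $Pe_i$ form a tight frame. They play the part of needlets. Define
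$$\tau=\frac{\varepsilon\sqrt d}{b},\qquad\rho_E=\gamma\min(\tau,\tau^\theta),\qquad\phi_i=\frac{\|Pe_i\|_2^2}{d},\qquad\phi_i'=\frac{\|P\tilde B^Te_i\|_2^2}{\|\tilde BP\|_{HS}^2}.$$
Both $\phi$ and $\phi'$ are probability vectors.

**Lemma 3.3.** *For every block, $\rho_E\le C\max_{t\in\mathcal T}(\varepsilon/t)^\theta R_{w,v}(t)$.*

*Proof.* Restrict $u=Wz$ to the unit ball of $E$. By (9), the observation is at most as informative as $u$ plus white noise of level $t/(2b)$. Also, an estimate of $\tilde Bu$ yields an estimate of $u$ whose error is at most $1/\gamma$ times as large. The usual lower bound for a Euclidean ball [21] gives
$$R_{w,v}(t)\ge c\gamma\min(1,t\sqrt d/b).$$
If $\tau\le1$, take $t=\varepsilon$. If $\tau>1$, take $t\in\mathcal T$ with $\varepsilon/(2\tau)<t\le\varepsilon/\tau$. Such a $t$ exists because $\varepsilon/\tau=b/\sqrt d\ge\Omega^{-3}$. $\square$

### 3.3. Balancing the weights

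We would like to have $\phi\lesssim w$ and $\phi'\lesssim v$ in every block. The blocks depend discontinuously on the weights, so we do not look for a fixed point. We obtain these inequalities on average over several decompositions, by multiplicative updates [1].

**Lemma 3.4.** *Let $T=N\lceil\log N\rceil$. Suppose that at each round $k\le T$ we choose a weight $w^k$, and then receive a nonnegative vector $\Phi^k$ of total mass at most $Q$. There is an explicit rule which ensures*
$$\frac1T\sum_{k=1}^T\frac{\Phi_i^k}{w_i^k}\le6Q\qquad\text{for all }i .$$

*Proof.* Start from $\omega^1_i=1$, and put
$$w_i^k=\frac12\Big(\frac{\omega_i^k}{\sum_l\omega_l^k}+\frac1N\Big),\qquad a_i^k=\frac{\Phi_i^k}{2NQw_i^k}\in[0,1],\qquad\omega_i^{k+1}=\omega_i^k(1+a_i^k).$$
Each round multiplies $\sum_l\omega_l$ by at most $1+2\sum_iw_i^ka_i^k\le1+1/N$. Since $2^a\le1+a$ on $[0,1]$,
$$2^{\sum_ka_i^k}\le\omega_i^{T+1}\le Ne^{T/N}\le e^{2T/N}.$$
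The claim follows because $4/\log2<6$. $\square$

We run $T$ rounds. If $\pi\le2$, we choose $w^k$ by this rule, with $\Phi^k$ the sum of the vectors $\phi$ over the blocks of round $k$. If $p\ge2$, we choose $v^k$ in the same way from the vectors $\phi'$. Lemma 3.2 supplies the missing weights at each round. None of this involves $\bar z$.

Let $\rho$ be the largest $\rho_E$ over all rounds and blocks. Lemmas 3.2 and 3.3 prove (7). Let $\mathcal A$ consist of the vectors $WPe_i$ and $WP\tilde B^Te_i$, over all rounds, blocks and indices $i$.

### 3.4. Thresholding in the blocks

Fix a round and a block. Put $u=Wz$, $\bar u=W\bar z$ and $\zeta=P(\bar u-u)$. Note that $A^{-T}W=\tilde A^{-T}$. Hence (6) and (9) give
$$|\zeta_i|\le\lambda_i:=\kappa\tau\sqrt{\phi_i},\qquad|(\tilde B\zeta)_i|\le\mu_i:=2\kappa\gamma\tau\sqrt{\phi'_i}.\tag{10}$$

The estimate in this block is obtained in two steps. First, let $\hat h$ minimise
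$$\tfrac12\|P\bar u-Ph\|_2^2+\sum_i\lambda_i|h_i| .$$
Second, let $\hat x^E$ be the Euclidean projection of $\tilde BP\hat h$ onto the box with centre $\tilde BP\bar u$ and half-sides $\mu_i$. The final estimate is
$$\hat x=\frac1T\sum_{k,E}V^{-1}\hat x^E ,$$
where $V$ is the matrix of round $k$. In each round $\sum_EV^{-1}\tilde BPu=Bz$. Therefore
$$\hat x-Bz=\frac1T\sum_{k,E}V^{-1}\Delta^E,\qquad\Delta^E=\hat x^E-\tilde BPu .$$

*Error in one block.* We use the basic inequality for the Lasso [2]. Comparing $\hat h$ with any $h$, and using (10), we find
$$\tfrac12\|P(\hat h-u)\|_2^2\le\tfrac12\|h-u\|_2^2+\langle\zeta,\hat h-h\rangle+\sum_i\lambda_i(|h_i|-|\hat h_i|)\le\tfrac12\|h-u\|_2^2+2\sum_i\lambda_i|h_i| .$$
Choosing each $h_i$ in $\{0,u_i\}$ gives
$$\|P(\hat h-u)\|_2^2\le\sum_i\min(u_i^2,4\lambda_i|u_i|).$$
If $\pi\le2$, this sum is at most
$$\sum_i|u_i|^\pi(4\lambda_i)^{2-\pi}=(4\kappa\tau)^{2-\pi}\sum_i|z_i|^\pi\Big(\frac{\phi_i}{w_i}\Big)^{1-\pi/2}\le(4\kappa\tau)^{2-\pi}G_E,$$
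where $G_E=1+\sum_i|z_i|^\pi\phi_i/w_i$. If $\pi>2$, it is at most $\|u\|_2^2\le1$, and we put $G_E=1$. In both cases, by Lemma 3.4,
$$\frac1T\sum_{k,E}G_E\le7Q .\tag{11}$$

By (10), the box contains $\tilde BPu$. Thus $|\Delta_i^E|\le2\mu_i$ and $\|\Delta^E\|_2\le2\gamma\|P(\hat h-u)\|_2$. With $\bar\pi=\min(\pi,2)$, these two bounds give
$$\|\Delta^E\|_2^2\le C\kappa^2\gamma^2\min(\tau^2,\tau^{2-\bar\pi})\,G_E .\tag{12}$$

*Summation when $p\le2$.* Here $\theta=1-\bar\pi/2$. So $\|V^{-1}\Delta^E\|_p\le\|\Delta^E\|_2\le C\kappa\rho\,G_E$, and (11) yields $\|\hat x-Bz\|_p\le C\kappa\rho Q$.

*Summation when $p>2$.* By (12) we may write $(\Delta_i^E)^2=C\kappa^2\gamma^2\min(\tau^2,\tau^{2-\bar\pi})\delta_i^E$, with $\sum_i\delta_i^E\le G_E$. Since $\theta=1-\bar\pi/p$,
$$|(V^{-1}\Delta^E)_i|\le v_i^{\frac1p-\frac12}|\Delta_i^E|^{\frac2p}(2\mu_i)^{1-\frac2p}\le C\kappa\rho_E\,(\delta_i^E)^{\frac1p}\Big(\frac{\phi_i'}{v_i}\Big)^{\frac12-\frac1p}.$$
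Apply Hölder's inequality to the sum over $(k,E)$, with powers $\frac1p$, $\frac12-\frac1p$ and $\frac12$. By Lemma 3.4,
$$|(\hat x-Bz)_i|\le C\kappa\rho\Big(\frac1T\sum_{k,E}\delta_i^E\Big)^{\frac1p}(6Q)^{\frac12-\frac1p}Q^{\frac12}.$$
Taking the $\ell_p$ norm and using (11), we obtain again $\|\hat x-Bz\|_p\le C\kappa\rho Q$. Proposition 3.1 is proved. $\square$

## 4. An operator for which thresholding fails

We keep the assumptions of Theorem 2.4. The construction uses vectors which are sparse in two bases at once. Indicators of subgroups are the standard examples [8].

### 4.1. Vectors that are sparse in two bases

Let $m\ge1$, $n=2^m$ and $G=\mathbb F_2^{2m}$, so that $|G|=n^2$. For $x\in\mathbb R^G$ put
$$|x|_q=\Big(\frac1n\sum_{a\in G}|x(a)|^q\Big)^{1/q},\qquad\mathcal Fx(\omega)=\frac1n\sum_{a\in G}(-1)^{a\cdot\omega}x(a).$$
The Walsh transform $\mathcal F$ is an orthogonal involution, and $|\mathcal Fx|_{\pi'}\le|x|_\pi$ by the Hausdorff–Young inequality. Let
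$$\mathcal C=\{x:\ |x|_\pi\le1,\ |\mathcal Fx|_\pi\le1\}.$$
If $H$ is a subspace of $G$ of dimension $m$, then $\mathcal F1_H=1_{H^\perp}$. Hence $1_H\in\mathcal C$, and $|1_H|_q=1$.

The next two results show that $\mathcal C$ is statistically small, although its elements can hide from any polynomial family of linear forms.

**Proposition 4.1.** *There is $\delta\in(0,1/2]$ with the following property. For all $m$ and all $\sigma>0$, some estimator $\hat x\in\mathcal C$ based on $y=x+\sigma\xi$ satisfies*
$$\sup_{x\in\mathcal C}\mathbb E|\hat x-x|_q\le Cn^{-3\delta}\sigma^\alpha .$$

*Proof.* We first bound the entropy of $\mathcal C$ by Maurey's sampling argument. Let $t=n^{-1/8}$ and $x\in\mathcal C$. Splitting $\mathcal Fx$ at height $t$ gives
$$x=\mathcal Fy'+\mathcal Fy'',\qquad|y'|_1\le t^{1-\pi},\qquad|y''|_2\le t^{1-\pi/2}.$$
Thus $t^{\pi-1}\mathcal Fy'$ is the expectation of a random function which is either a signed character or $0$. Put $k=\lceil2t^{-2\pi}\log(4n^2)\rceil$. By Hoeffding's inequality and a union bound over $G$, some average of $k$ such functions is uniformly within $t^\pi$ of this expectation. Label $x$ by that average. There are at most $(2n^2+1)^k$ labels.

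Let $\Delta$ be the difference of two points with the same label. Then $|\Delta|_\pi\le2$, and $\Delta=\Delta_1+\Delta_2$ with $\|\Delta_1\|_\infty\le2t$ and $|\Delta_2|_2\le2t^{1-\pi/2}$. Where $|\Delta|\le4t$ we have $\Delta^2\le(4t)^{2-\pi}|\Delta|^\pi$. Elsewhere $|\Delta|\le2|\Delta_2|$. Hence $|\Delta|_2\le Ct^{1-\pi/2}$.

So $\mathcal C$ contains a net $\mathcal N$ of radius $Cn^{-\gamma}$, where $\gamma=(2-\pi)/16$, with $\log|\mathcal N|\le Cn^{1/2}m^2$. For $\sigma\le n^{1/8}$, the least squares estimator $\tilde x$ over $\mathcal N$ satisfies the standard bound
$$\mathbb E|\tilde x-x|_2^2\le C\big(n^{-2\gamma}+\sigma^2n^{-1}\log(2|\mathcal N|)\big)\le Cn^{-2\gamma}.$$

Let $\hat x$ minimise, over $x'\in\mathcal C$,
$$\frac{\|y-x'\|_\infty}{\sigma\sqrt m}+n^\gamma|x'-\tilde x|_2 ,$$
the second term being omitted if $\sigma>n^{1/8}$. At $x'=x$ this criterion has bounded expectation. Therefore $\Delta=\hat x-x$ satisfies $\mathbb E\|\Delta\|_\infty\le C\sigma\sqrt m$, and also $\mathbb E|\Delta|_2\le Cn^{-\gamma}$ if $\sigma\le n^{1/8}$. Moreover $|\Delta|_\pi\le2$ and $|\Delta|_{\pi'}\le2$.

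Put $\theta_0=(1-\pi'/q)_+$. By interpolation, $\mathbb E|\Delta|_q$ is at most $C\sqrt m$ times each of
$$\sigma^\theta,\qquad\sigma^{\theta_0},\qquad n^{-2\gamma/q}\sigma^{1-2/q},$$
the last one for $\sigma\le n^{1/8}$. Let $e=\gamma/(2q)$. Use the first bound for $\sigma\le n^{-e}$, the second for $\sigma\ge n^e$, and the third in between. The ratios of these bounds to $\sigma^\alpha$ are then at most $n^{-e(\theta-\alpha)}$, $n^{-e(\alpha-\theta_0)}$ and $n^{-3e}$. All three exponents are negative, by (5). $\square$

**Lemma 4.2.** *Fix $\delta,C>0$ and let $m$ be large. For any family of at most $n^C$ vectors $g\in\mathbb R^G$, there is a subspace $H$ of dimension $m$ such that every member satisfies*
$$\sum_{a\in H}|g(a)|\le n^{\delta/2}\|g\|_2 .$$

*Proof.* Choose $H$ uniformly at random. It contains $l$ given independent vectors with probability at most $n^{-l}$. If $\|g\|_2=1$, then $\|g\|_\infty\le1$ and $\|g\|_1\le n$. For an integer $k$,
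$$\mathbb E\Big(\sum_{a\in H}|g(a)|\Big)^k\le\sum_{a_1,\dots,a_k}n^{-\operatorname{rank}(a_1,\dots,a_k)}\prod_i|g(a_i)|\le\prod_{i=1}^k(2^{i-1}+1).$$
For the last inequality, sum over $a_k$, then over $a_{k-1}$, and so on. The points in the span of $a_1,\dots,a_{i-1}$ contribute at most $2^{i-1}$. The others contribute at most $\|g\|_1/n\le1$.

Take a fixed $k>2C/\delta$, and apply Markov's inequality and a union bound. $\square$

### 4.2. The operator

We need a linear map $I_m:\mathbb R^G\to\mathbb R^D$, with $D\le n^8$, such that $\|I_mx\|_p\asymp|x|_q$. If $p\ge2$, take $I_mx=n^{-1/p}x$. If $p<2$, identify $G$ with the field of $n^2$ elements, let $\omega$ range over the polynomials of degree at most $3$, and put
$$(I_mx)_\omega=D^{-1/p}n^{-1/2}\sum_a(-1)^{\operatorname{Tr}\omega(a)}x(a).$$
These signs are 4-wise independent, so the second and fourth moments give the equivalence.

Put $\varsigma=s+1/2-1/\pi$ and $s'=s-1/\pi+1/p$. Let $u<U$ be large integers, chosen in this order. For each $m\ge1$ define
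$$j^-=2(U-u)m,\qquad j^+=2(U+u)m+1,\qquad\varepsilon_m=n^{-2Us'/\alpha}.$$
All these levels are distinct. Select $D$ *coarse* indices at level $j^-$ and $2n^2$ *fine* indices at level $j^+$. For large $U$ they fill at most half of their levels.

For $x,y\in\mathbb R^G$, define two functions by their nonzero wavelet coefficients:

- $F_m(x,y)$ has fine coefficients $n^{-1/\pi}2^{-j^+\varsigma}(x,y)$;
- $T_mx$ has coarse coefficients $2^{-j^-(1/2-1/p)}\varepsilon_m^\alpha n^\delta I_mx$.

By (2),
$$\|T_mx\|_p\asymp\varepsilon_m^\alpha n^\delta|x|_q .\tag{13}$$
Since $\varsigma-1/2+1/p=s'$, there is $C_1$, independent of $u$ and $U$, such that
$$\|T_mx\|_{B^s_{\pi,r}}\le n^{C_1-2us'}|x|_\pi,\qquad\|F_m(x,y)\|_p\le n^{C_1-2us'}\varepsilon_m^\alpha(|x|_\pi+|y|_\pi).\tag{14}$$
Fix $u$ so that $C_1-2us'\le-3$.

The coefficients of any $f$ determine a unique decomposition
$$f=f^\circ+\sum_m\big(F_m(x_m,y_m)+T_mx_m\big),$$
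in which $f^\circ$ has no fine coefficient. With $a=3/\alpha$, define $K$, with values in $\ell_2$, by
$$Kf=\Big(\big(2^{-\nu|\lambda|}(f^\circ,\psi_\lambda)\big)_{\lambda\text{ not fine}},\ \big(\varepsilon_mn^{-\delta}x_m\big)_m,\ \big(\varepsilon_mn^a(y_m-\mathcal Fx_m)\big)_m\Big).\tag{15}$$

This operator is injective. It is the direct sum of a diagonal part and of one block for each $m$, of dimension at most $n^{10}$.

In wavelet coordinates, the map from the fine coefficients to $T_mx_m$ has norm $n^{O(1)}$, with an exponent independent of $U$. Also $s'/\alpha\ge\varsigma+\nu$, by (3). The $m$-th block therefore has norm at most $n^{C_2-2U\nu}$, with $C_2$ independent of $U$. Fix $U\ge10$ so large that this is at most $n^{-U\nu}$.

The blocks then have $O(t^{-1/\nu})$ singular values above $t$. The diagonal part keeps at least half of every level, so it has of the order of $t^{-1/\nu}$ such values. Hence $\|K\|\le1$ and $b_k\asymp k^{-\nu}$.

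## 5. Appendix I: Proof of Theorem 2.2

*Discretisation.* Let $J$ be the least integer such that $2^{-J(s_0-(1/\pi-1/p_1)_+)}\le\varepsilon$, and let $N=2^{J+1}$. Let $f\in B^s_{\pi,r}(M)$. Denote by $f_J$ its part of level at most $J$, and by $\beta\in\mathbb R^N$ the coefficients of $f_J$. By (2),
$$\|f-f_J\|_{p_1}\le CM\varepsilon,\qquad\|\beta\|_2\le CM .$$

Let $K_J:\mathbb R^N\to\mathbb K$ be the restriction of $K$, and put $\Gamma=K_J^*K_J+\varepsilon^2I$. Define $\bar\beta\in\mathbb R^N$ by
$$\langle a,\bar\beta\rangle=Y_\varepsilon(g_a),\qquad g_a=K_J\Gamma^{-1}a .$$
We have $\|g_a\|\le\|\Gamma^{-1/2}a\|_2$, and
$$\langle a,\bar\beta-\beta\rangle=-\varepsilon^2\langle a,\Gamma^{-1}\beta\rangle+(g_a,K(f-f_J))+\varepsilon\dot W(g_a).$$
The first two terms together are at most $CM\varepsilon\|\Gamma^{-1/2}a\|_2$ in absolute value. So, for small $\varepsilon$ and each $a$,
$$\mathbb P\big(|\langle a,\bar\beta-\beta\rangle|>L\varepsilon\|\Gamma^{-1/2}a\|_2\big)\le2e^{-L^2/8}.\tag{16}$$

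*The estimator.* Take grids of step $1/J$ for $\tilde s\in[s_0,s_1]$ and for $1/\tilde p\in[1/p_1,1]$, starting from the left endpoints. For each pair of grid points put
$$S=L^{-2}\operatorname{diag}(2^{|\lambda|(\tilde s+1/2-1/\pi)}),\qquad D_{\tilde p}=\operatorname{diag}(2^{|\lambda|(1/2-1/\tilde p)}).$$
Apply Proposition 3.1 with the exponent $\tilde p$ and
$$A=\Gamma^{1/2}S^{-1},\qquad B=D_{\tilde p}S^{-1},\qquad\bar z=S\bar\beta,\qquad\kappa=L,\qquad\Omega=\varepsilon^{-C}.$$
This gives $\hat x$ and $\rho$, and hence a convex set
$$\mathcal B_{\tilde s,\tilde p}=\{\beta':\ \|\beta'\|_2\le L,\ \|D_{\tilde p}\beta'-\hat x\|_{\tilde p}\le C_0L\rho\log^2\Omega\}.$$

Following Lepski's principle [15], let $\hat s$ be the largest grid point for which the sets $\mathcal B_{\tilde s,\tilde p}$, with $\tilde s\le\hat s$ and $\tilde p$ arbitrary, have a common point. Let $\hat\beta$ be the common point of least Euclidean norm. Put $\hat\beta=0$ if there is no such $\hat s$. Finally set $\hat f_\varepsilon=\sum\hat\beta_\lambda\psi_\lambda$. Every step takes polynomial time.

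*Thresholding type.* Consider the polynomially many statistics $\langle a,\bar z\rangle=Y_\varepsilon(g_{Sa})$, where $a$ ranges over all the sets $\mathcal A$. Give them the thresholds $L\varepsilon\|A^{-T}a\|_2=L\varepsilon\|\Gamma^{-1/2}Sa\|_2$. If none exceeds its threshold, then (6) holds with $z=0$. In that case $0$ belongs to every $\mathcal B_{\tilde s,\tilde p}$, and $\hat f_\varepsilon=0$. When $f=0$, this has probability tending to $1$, by (16).

*Risk.* By (16), outside an event of probability $\varepsilon^{-C}e^{-L^2/8}$, condition (6) holds with $z=S\beta$ for all grid points. On the exceptional event $\|\hat f_\varepsilon\|_p\le CNL$, so that event contributes $O(\varepsilon)$ to the risk.

If $\tilde s\le s$, then $\|S\beta\|_\pi\le M(J+1)/L^2\le1$ for small $\varepsilon$. Thus, on the good event, $\beta\in\mathcal B_{\tilde s,\tilde p}$ for all $\tilde s\le s$ and all $\tilde p$.

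Now let $\tilde s$ and $1/\tilde p$ be the largest grid points not exceeding $s$ and $1/p$. Both $\beta$ and $\hat\beta$ lie in $\mathcal B_{\tilde s,\tilde p}$. The norms $\|D_p\cdot\|_p$ and $\|D_{\tilde p}\cdot\|_{\tilde p}$ differ by a factor at most $8$. Summing (2) over the levels,
$$\mathbb E\|\hat f_\varepsilon-f\|_p\le C(L^4\rho+\varepsilon).\tag{17}$$

It remains to compare $R$ with $\mathcal R$. We use four facts.

- If $\|S\beta\|_\pi\le1$, the function with coefficients $\beta$ lies in $B^s_{\pi,r}(CL^3)$.
- Multiplying the radius of a Besov ball by $\lambda\ge1$ multiplies its minimax risk by at most $\lambda$, by scaling and monotonicity in the noise level.
- The observation $\Gamma^{1/2}\beta+t\xi$ is at least as informative as $K_J\beta+t\dot W$, since $K_J^*K_J\le\Gamma$.
- By (2), the coefficients $\beta'$ of any function $h$ up to level $J$ satisfy $\|D_{\tilde p}\beta'\|_{\tilde p}\le CL\|h\|_p$.

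Together they give $R(t)\le CL^4\mathcal R(t)$.

Replacing $\tilde p$ by $p$ changes $\theta$ by at most $2/J$. For $t\ge\Omega^{-4}=:\varepsilon^{c_1}$, this changes $(\varepsilon/t)^\theta$ by a bounded factor. So (7) yields
$$\rho\le CL^7\sup_{\varepsilon^{c_1}\le t\le\varepsilon}(\varepsilon/t)^\theta\mathcal R(t).$$
Finally $\mathcal R(\varepsilon)\ge c\varepsilon$, as is seen by testing the constant function $\varepsilon$ against $-\varepsilon$. With (17), this proves (4). $\square$

## 6. Appendix II: Proof of Theorem 2.4

Let $K$ be the operator (15).

*The minimax rate.* The diagonal part of $K$ keeps half of every level. The two lower bounds of Section 1.2 therefore apply, and $\mathcal R(\varepsilon)\ge c\varepsilon^\alpha$.

For the upper bound, let $f\in B^s_{\pi,r}(M)$. Then $|x_m|_\pi\le M$ and $|y_m|_\pi\le M$, and $f^\circ\in B^s_{\pi,r}(CM)$ by (14). The first component of (15) allows us to estimate $f^\circ$ with risk $C\varepsilon^\alpha L^C$, as in Section 1.2.

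Fix $m$, drop it from $x_m$ and $y_m$, and put $\sigma=\varepsilon/\varepsilon_m$. We observe
$$X=x+\sigma n^\delta\xi,\qquad Z=y-\mathcal Fx+\sigma n^{-a}\xi',$$
with $\xi,\xi'$ independent standard Gaussian vectors. Note that $\mathbb E|\xi|_\pi\le n$.

Estimate $F_m(x,y)$ by $F_m(X,Z+\mathcal FX)$ if $\sigma\le1$, and by $0$ otherwise. By (14), the risk is at most $Cn^{-1}\varepsilon_m^\alpha\min(1,\sigma)\le Cn^{-1}\varepsilon^\alpha$.

To estimate $T_mx$, choose $(x^0,y^0)$ minimising $|y^0-\mathcal Fx^0-Z|_\pi$ subject to $|x^0|_\pi\le M$ and $|y^0|_\pi\le M$. Then
$$|x-x^0|_\pi\le2M,\qquad|\mathcal F(x-x^0)|_\pi\le2M+2\sigma n^{-a}|\xi'|_\pi .$$
By Markov's inequality, $x-x^0\in(2M+1)\mathcal C$ except with probability $\min(1,2\sigma n^{1-a})$.

Conditionally on $Z$, apply Proposition 4.1, rescaled to $(2M+1)\mathcal C$, to $X-x^0$. Add $x^0$ to the result to obtain $\hat x$. Since $|\cdot|_q\le n|\cdot|_\pi$, we always have $|\hat x-x|_q\le Cn$. As $a\alpha=3$,
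$$\mathbb E|\hat x-x|_q\le Cn^{-3\delta}(\sigma n^\delta)^\alpha+Cn(\sigma n^{1-a})^\alpha\le Cn^{-2\delta}\sigma^\alpha .$$
By (13), $\mathbb E\|T_m\hat x-T_mx\|_p\le Cn^{-\delta}\varepsilon^\alpha$. These bounds are summable in $m$, which proves the first assertion.

*Estimators of thresholding type.* Let $\hat f$ be of thresholding type, with $\mathcal G$, $(t_g)$ and $\Lambda$ as in Definition 2.1. Let $R_0$ be its maximal risk at a small noise level $\varepsilon$. Choose $m$ such that $\varepsilon_m\le\varepsilon<\varepsilon_{m-1}$.

Let $\Pi h$ be the vector of the $D$ coarse coefficients of $h$ at level $j^-$, multiplied by $2^{j^-(1/2-1/p)}$. By (2), $\|\Pi h\|_p\le C\|h\|_p$. Write $\Pi\Lambda=(Y_\varepsilon(g_i))_{i\le D}$.

For a subspace $H$ of dimension $m$, put
$$f_H=c_0\big(F_m(1_H,1_{H^\perp})+T_m1_H\big).$$
For a small constant $c_0\le1$, this function belongs to $B^s_{\pi,r}(M)$. It satisfies $\|\Pi f_H\|_p\ge c\varepsilon_m^\alpha n^\delta$. The only nonzero component of $Kf_H$ is $c_0\varepsilon_mn^{-\delta}1_H$.

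The set $\mathcal G\cup\{g_1,\dots,g_D\}$ has $n^{O(1)}$ elements. By Lemma 4.2 we can choose $H$ so that all of them satisfy
$$|(Kf_H,g)|\le\varepsilon n^{-\delta/2}\|g\| .\tag{18}$$

We use Nazarov's inequality ([18]; see [3, Lemma A.1]). It states that, for a centred Gaussian vector $X\in\mathbb R^k$ with unit variances, $k\ge2$, any $y\in\mathbb R^k$ and any $h>0$,
$$\mathbb P(X_i\le y_i+h\ \forall i)-\mathbb P(X_i\le y_i\ \forall i)\le Ch\sqrt{\log k}.$$
Applied to the variables $\pm\dot W(g)/\|g\|$, it shows that the event
$$\mathcal E=\{\varepsilon|\dot W(g)|\le t_g-\varepsilon n^{-\delta/2}\|g\|\ \text{ for all }g\in\mathcal G\}$$
has probability at least $2/5$ for large $m$.

Run the experiments $f=0$ and $f=f_H$ with the same noise. On $\mathcal E$ we have $\hat f=\Lambda$ in both, by (18). By Markov's inequality, there is an event $\mathcal E'\subset\mathcal E$ of probability at least $1/4$ on which both errors are at most $20R_0$. Put $X_i=\varepsilon\dot W(g_i)$ and $\mu_i=(Kf_H,g_i)$. On $\mathcal E'$,
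$$\|X\|_p\le CR_0,\qquad\|X+\mu-\Pi f_H\|_p\le CR_0 .$$

A standard Gaussian variable $\xi$ satisfies $\mathbb E[1_{\mathcal E'}|\xi|^p]\ge c$ for every event $\mathcal E'$ of probability at least $1/4$. Hence, by (18),
$$\|\mu\|_p^p\le\sum_i(\varepsilon\|g_i\|)^p\le C\,\mathbb E\big[1_{\mathcal E'}\|X\|_p^p\big]\le CR_0^p .$$
It follows that $R_0\ge c\|\Pi f_H\|_p\ge c\varepsilon_m^\alpha n^\delta$.

Finally $\varepsilon_m\asymp\varepsilon$ and $n=\varepsilon_m^{-\alpha/(2Us')}$. The second assertion thus holds for any positive $\eta<\delta\alpha/(2Us')$. $\square$

## References

[1] S. Arora, E. Hazan and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory Comput.*, 8:121–164, 2012.

[2] P. Bühlmann and S. van de Geer. *Statistics for High-Dimensional Data*. Springer, 2011.

[3] V. Chernozhukov, D. Chetverikov and K. Kato. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.*, 45:2309–2352, 2017.

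[4] A. Cohen, M. Hoffmann and M. Reiß. Adaptive wavelet Galerkin methods for linear inverse problems. *SIAM J. Numer. Anal.*, 42:1479–1501, 2004.

[5] T. Coulhon, G. Kerkyacharian and P. Petrushev. Heat kernel generated frames in the setting of Dirichlet spaces. *J. Fourier Anal. Appl.*, 18:995–1066, 2012.

[6] D. L. Donoho. Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. *Appl. Comput. Harmon. Anal.*, 2:101–126, 1995.

[7] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian and D. Picard. Wavelet shrinkage: Asymptopia? *J. R. Stat. Soc. Ser. B*, 57:301–369, 1995.

[8] D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, 49:906–931, 1989.

[9] I. M. Johnstone, G. Kerkyacharian, D. Picard and M. Raimondo. Wavelet deconvolution in a periodic setting. *J. R. Stat. Soc. Ser. B*, 66:547–573, 2004.

[10] A. Juditsky and A. Nemirovski. Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.*, 1:171–225, 2018. Statements are numbered as in arXiv:1704.00835.

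[11] A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via indirect observations. *Electron. J. Stat.*, 14:458–502, 2020.

[12] A. Juditsky and A. Nemirovski. Recovering linear images of sparse signals from indirect observations. arXiv:2609.06182, 2026.

[13] G. Kerkyacharian, P. Petrushev, D. Picard and T. Willer. Needlet algorithms for estimation in inverse problems. *Electron. J. Stat.*, 1:30–76, 2007.

[14] G. Kerkyacharian and D. Picard. Estimation in inverse problems and second-generation wavelets. *Proceedings of the International Congress of Mathematicians*, Madrid, 2006.

[15] O. V. Lepski. Asymptotically minimax adaptive estimation I. *Theory Probab. Appl.*, 36:682–697, 1991.

[16] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 63:207–212, 1978.

[17] Y. Meyer. *Ondelettes et opérateurs I*. Hermann, 1990.

[18] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.*, 1807:169–187, 2003.

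[19] M. Neykov. Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714.

[20] M. Neykov. Fast near-optimal estimation over symmetric norm balls. arXiv:2606.01554, 2026.

[21] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[22] L. Zhang. Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Ann. Statist.*, 41:2149–2175, 2013.
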